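# Matrix Balance Characterizes Asynchronous Vector Consensus over All Strongly Connected Covers and All Update Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that combine state vectors through matrix weights on a fixed directed graph. Rao and Vyavahare state that positive definite weights and a spanning tree give almost sure consensus under random asynchronous updates. This fails already for three agents. We replace their hypothesis by *balanceability*, a flow condition with positive definite matrix multipliers at the agents. A balanceable network with a spanning tree reaches consensus exponentially fast, almost surely and in mean square. This holds for all i.i.d. update sets that give every agent positive probability, all constant link delays, and all step sizes below the inverse spectral radius of the agent's degree matrix. Our main result is a converse for strongly connected networks with arbitrary real weights. Such a network is balanceable if and only if each of its finite strongly connected covers reaches consensus almost surely, for all positive update probabilities and all small step sizes. In dimension at least two, we also determine the graphs with a spanning tree on which positive definiteness alone suffices at small step sizes.

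## I. Introduction

Sensor networks, robot teams and social groups consist of agents that must agree on a quantity while hearing from only a few neighbors. When the quantity is a vector with interdependent coordinates, each link is weighted by a matrix. Links are often one-way, and agents seldom share a clock. One therefore wants a consensus guarantee for directed matrix-weighted networks under asynchronous updates.

For positive scalar weights, a spanning tree is enough. Rao and Vyavahare [1, Theorem 1] state the same for positive definite matrix weights, with one uniformly chosen agent updating at each step. Example 1 below shows that this is false.

Apart from connectivity, their hypothesis is *local*: it passes to every *cover* of the network, that is, to every network that looks the same from each agent. Weight balance is another local hypothesis. We ask for the weakest local hypothesis that gives consensus whatever the update probabilities, and we determine it for strongly connected networks.

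### A. Related Work

In scalar consensus, the role of spanning trees was established in [2] and that of balanced digraphs in [3]. Energy functionals for constant delays on balanced digraphs appear in [4].

Undirected matrix-weighted networks were studied in continuous time in [5] and in discrete time in [6], which also allows agent-dependent matrix factors. The pairwise gossip scheme of [7] converges in first and second moments and has an undirected expected graph.

Work on directed networks covers leader-following graphs [8], weight-balanced digraphs [9], and continuous-time, discrete-time and switched protocols [10]. Closest to our hypothesis is the generalized balance condition of Niu et al. [11, Corollary 2]. For unsigned weights it asks for scalars $q_i>0$ with
$$q_i\sum_j W_{ij}=\sum_k q_kW_{ki}\quad\text{for all } i, \tag{1}$$
and it is used there to analyze grounded Laplacians in continuous time. Kastendiek et al. [12] allow an imbalance that is small compared with the algebraic connectivity, which is a global quantity. To our knowledge, no balance condition has previously been shown to be necessary in the sense above.

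Several of our tools are borrowed. Covers express the limits of local knowledge in [13], and their eigenvectors are built from group representations as in [14]. Enlarging an uncertainty class until a quadratic certificate becomes necessary is a theme of robust control [15]. Lemma 5 uses Burnside's trace argument; see [16]. Expansions of Lyapunov exponents near the identity, related to Lemma 3, are known for $2\times2$ matrices [17]. Our proof of that lemma bounds the time spent near a repelling subspace, an idea also used in [18].

### B. Main contributions

1. We prove exponential consensus for balanceable networks with a spanning tree (Theorem 1). The result allows nonsymmetric weights, i.i.d. update sets, constant delays, and individual step sizes below an explicit local bound. For strongly connected networks with positive definite weights, balanceability is strictly weaker than (1).
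2. Our main result is the converse (Theorem 2). If a strongly connected network with arbitrary real weights is not balanceable, then consensus fails at all small step sizes on some strongly connected cover, for some update probabilities.
3. For $d\ge2$ and small step sizes, we find the graphs with a spanning tree on which all positive definite weights give consensus in the model of [1] (Theorem 3).

Section II sets up the model, and Section III collects results on matrix products. Section IV proves the characterization. Sections V and VI treat graph conditions and signed weights, and Section VII concludes.

### C. Notations

We write $\rho(M)$ for the spectral radius and $\mathrm i$ for the imaginary unit. The relations $Q\succ0$ and $Q\succeq0$ include symmetry, and $|x|_Q^2=x^TQx$. For $\theta\in\mathbb R^n$, put $[\theta]=\operatorname{diag}(\theta_1I_d,\dots,\theta_nI_d)$. A set of real matrices is *irreducible* if it has no common invariant real subspace other than zero and the whole space. Positive constants $c,C$ may change from line to line.

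## II. System Model

A network $G=(V,E,\mathcal W)$ has $n\ge2$ agents, no loops, and a real $d\times d$ weight $W_{ij}$ on each edge. The edge $(i,j)$ means that $i$ listens to $j$. Let
$$\mathcal N_i=\{j:(i,j)\in E\},\qquad \mathcal O_i=\{k:(k,i)\in E\},$$
and let $K(i)$ be the strongly connected component of $i$. If $G$ has a spanning tree, exactly one component, the *root*, listens to no agent outside itself.

The degree matrices and the Laplacian are
$$D_i=\sum_{j\in\mathcal N_i}W_{ij},\qquad D=\operatorname{diag}(D_i),\qquad (Lx)_i=\sum_{j\in\mathcal N_i}W_{ij}(x_i-x_j).$$
The Laplacian vanishes on the consensus space $\mathcal C=\{\mathbf 1\otimes v:v\in\mathbb R^d\}$.

### A. Update models

Let $S(0),S(1),\dots$ be i.i.d. subsets of $V$ with $p_i=\mathbb P(i\in S(t))>0$. Given step sizes $\tau_i>0$, integer delays $h_{ij}\ge0$ and an initial history, the general rule is
$$X_i(t+1)=X_i(t)+\tau_i\mathbb 1_{\{i\in S(t)\}}\sum_{j\in\mathcal N_i}W_{ij}\big(X_j(t-h_{ij})-X_i(t)\big). \tag{2}$$
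The choice $S(t)=V$ gives synchronous updates.

The *single-agent rule* has $S(t)=\{\xi_t\}$, a common step size $\tau$, and no delays:
$$X(t+1)=(I-\tau L_{\xi_t})X(t). \tag{3}$$
Here $L_i$ keeps the $i$th block row of $L$ and is zero elsewhere. The asynchronous model of [1] is (3) with $p_i=1/n$.

**Definition 1.** A rule achieves *almost sure consensus* if, from every initial state, $X_i(t)-X_j(t)\to0$ almost surely for all $i,j$. It achieves *exponential consensus* if, from every initial state, there are a random $X_\infty\in\mathbb R^d$ and $\gamma<1$ with $\mathbb E|X_i(t)-X_\infty|^2\le C\gamma^t$ for all $i,t$.

By Markov's inequality and the Borel–Cantelli lemma, exponential consensus implies almost sure convergence at a geometric rate.

**Example 1.** Let
$$A=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad B=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
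Take three agents with $W_{12}=A$, $W_{13}=B$, $W_{21}=JAJ$ and $W_{23}=JBJ$. These weights are positive definite, and agent 3 is the root of a spanning tree.

Since $A(e_2-e_1)=Be_1$, the state $(e_1,e_2,0)$ lies in $\ker L$. It never moves, whatever the step size and update order. Hence Theorem 1 of [1] is false. Its proof relies on the argument of Lemma 3 there, which applied to the scalars $1$ and $1/2$ would make $(1+1/2)^t$ converge.

### B. Balanceable networks

**Definition 2.** A *balancing* of $G$ is a family $Q_i\succ0$ such that $F_{ij}:=Q_iW_{ij}\succ0$ on every edge and
$$\sum_{j\in\mathcal N_i}F_{ij}\ \succeq\sum_{k\in\mathcal O_i\cap K(i)}F_{ki}\quad\text{for all } i. \tag{4}$$
The network is *balanceable* if, in some basis of $\mathbb R^d$, all weights are block upper triangular with a common partition, and each network formed from one diagonal block has a balancing. A single block is allowed.

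If $G$ is strongly connected, the two sides of (4) have the same sum over $i$, so (4) is an equality.

**Remark 1.** For symmetric weights, balanceability is equivalent to the existence of a balancing, which is a semidefinite feasibility problem. Indeed, orthogonal complements of invariant subspaces are invariant, so the triangular form can be made block diagonal. Balancings are preserved by direct sums and by the change of basis $(W,Q)\mapsto(T^{-1}WT,\,T^TQT)$.

**Example 2.** Positive definite weights satisfying (1) have the balancing $Q_i=q_iI$. This includes undirected networks.

Now take $W_{12}=I$, $W_{13}=A$, $W_{21}=B$ and $W_{31}=A^2$, with $A,B$ as in Example 1. Condition (1) fails at agent 2, but $(Q_1,Q_2,Q_3)=(I,B^{-1},A^{-1})$ is a balancing.

### C. Covers

**Definition 3.** A *cover* of $G$ is a finite network $\tilde G$ with a surjection $\pi:\tilde V\to V$ such that, for every $u$, the map $\pi$ sends $\mathcal N_u$ bijectively onto $\mathcal N_{\pi(u)}$ and $\mathcal O_u$ bijectively onto $\mathcal O_{\pi(u)}$. Its weights are $\tilde W_{uv}=W_{\pi(u)\pi(v)}$.

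Every network covers itself. For signs $\sigma\in\{\pm1\}^E$, the double cover $G^\sigma$ has agents $(i,a)$ with $a=\pm1$, and $(i,a)$ listens to $(j,\sigma_{ij}a)$.

**Lemma 1.** Let $G$ be strongly connected. Every cover is a disjoint union of strongly connected covers. The cover $G^\sigma$ is strongly connected unless $\sigma_{ij}=\epsilon_i\epsilon_j$ on all edges for some signs $\epsilon_i$.

*Proof.* Each edge of $G$ induces a bijection between two fibers of $\pi$. A closed walk therefore induces a permutation of a fiber, and some power of this permutation is the identity. So every edge of the cover lies on a closed walk. Each component maps onto $V$ because walks lift.

If $G^\sigma$ has two components, one of them contains exactly one copy $(i,\epsilon_i)$ of each agent. Then $\epsilon_j=\sigma_{ij}\epsilon_i$ on every edge. ∎

## III. Convergence and Divergence of Matrix Products

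Call an i.i.d. sequence $U_t$ from a finite set of matrices *stable* if $\mathbb E\|U_{t-1}\cdots U_0\|^2\le C\gamma^t$ for some $\gamma<1$.

**Lemma 2.** A block triangular i.i.d. sequence with stable diagonal blocks is stable.

*Proof.* It suffices to treat $U_t=\begin{pmatrix}U_t'&V_t\\0&U_t''\end{pmatrix}$. The off-diagonal block of the product is
$$\sum_{k<t}U'_{t-1}\cdots U'_{k+1}V_kU''_{k-1}\cdots U''_0 .$$
The products on either side of $V_k$ are independent. Hence the sum has $L^2$ norm at most $Ct\gamma^{t/2}$. ∎

Growth of the mean does not in general imply almost sure growth. It does for small steps, with no nondegeneracy assumption on the noise.

**Lemma 3.** Let $M_1,\dots,M_n$ be real matrices, and let $\xi_t$ be i.i.d. with law $p>0$. Suppose $\sum_ip_iM_i$ has an eigenvalue with positive real part. Then there is $x_0$ such that, for all sufficiently small $\tau>0$, the recursion $x_{t+1}=(I+\tau M_{\xi_t})x_t$ satisfies
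$$\liminf_{t\to\infty} t^{-1}\log|x_t|>0\quad\text{almost surely.}$$
In particular, if $[p]L$ has an eigenvalue with negative real part, then from some initial state $\operatorname{dist}(X(t),\mathcal C)$ grows exponentially under (3), almost surely, for all small $\tau$.

The proof is in the Appendix. The next two lemmas concern deterministic products.

**Lemma 4.** Suppose all finite products from a set of complex $N\times N$ matrices have spectral radius at most 1. Let $\mathcal M$ be the closed convex hull of these products and $I$. Then $\mathcal M$ is closed under multiplication, and $\rho\le1$ on $\mathcal M$.

*Proof.* Closure under multiplication and the bound $|\operatorname{tr}M|\le N$ both pass to convex combinations and limits. Now use $\rho(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$. ∎

**Lemma 5.** Let $M_1,\dots,M_r$ be an irreducible set of real $N\times N$ matrices with real eigenvalues. Suppose all finite products of the matrices $\exp(\mathrm itM_k)$, $t\ge0$, have spectral radius at most 1. Then there is a real $H\succ0$ such that every $HM_k$ is symmetric.

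*Proof.* Let $\mathcal A$ be the real algebra generated by $I$ and the $M_k$. The kernel $\mathcal I$ of the form $\operatorname{tr}(MM')$ on $\mathcal A$ is an ideal. Its elements are nilpotent, since all their powers have trace zero. If $\mathcal Ix\ne0$ for some $x$, irreducibility gives $\mathcal Ix=\mathbb R^N$, so a nilpotent matrix fixes $x$. This is impossible. Thus the trace form is nondegenerate on $\mathcal A$, and hence on $\mathcal A+\mathrm i\mathcal A$.

Let $\Gamma$ be the closure of the set of products in the statement. On $\Gamma$ we have $|\det|=1$ and $|\operatorname{tr}|\le N$. The complex span of $\Gamma$ is an algebra containing $I$ and, by differentiation, each $M_k$. It therefore equals $\mathcal A+\mathrm i\mathcal A$.

Choose a basis $g_1,\dots,g_m$ of this span from $\Gamma$. The linear map $g\mapsto(\operatorname{tr}gg_l)_l$ is injective on the span and bounded on $\Gamma$. So $\Gamma$ is a compact semigroup of invertible matrices, and hence a compact group.

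Averaging over $\Gamma$ gives a positive definite Hermitian $H'$ with $g^*H'g=H'$ for all $g\in\Gamma$. Differentiation gives $M_k^TH'=H'M_k$. Take $H=\operatorname{Re}H'$. ∎

## IV. Global Consensus in the Asynchronous Model

### A. Sufficiency

**Theorem 1.** Let $G$ be balanceable and have a spanning tree. If $\tau_i\rho(D_i)<1$ for all $i$, then (2) achieves exponential consensus, for every law of $S(t)$ with all $p_i>0$ and for all constant delays.

*Proof.* Let $h=\max h_{ij}$. The history $Z(t)=(X(t),\dots,X(t-h))$ evolves by i.i.d. matrices that fix every constant consensus history. We show that the induced sequence on the quotient by these histories is stable.

Order the components along the flow of information, and use the basis of Definition 2. The quotient recursion is block triangular. It has one diagonal block for each pair consisting of a component $K$ and a diagonal block of the weights. In that block, agents outside $K$ are held at zero. If $K$ is the root, histories are also taken modulo constants.

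By Lemma 2, it suffices to treat one such block. We keep the same letters for it. Passing to a diagonal block does not increase $\rho(D_i)$.

For $i\in K$, put
$$\delta_{ij}=X_j(t-h_{ij})-X_i(t),\qquad y_i=\sum_{j\in\mathcal N_i}W_{ij}\delta_{ij},\qquad \mathcal E_i=\sum_{j\in\mathcal N_i}|\delta_{ij}|^2_{F_{ij}},$$
and let $\mathcal E(t)=\sum_{i\in K}\mathcal E_i$. The matrix $Q_i^{1/2}D_iQ_i^{-1/2}$ is symmetric, so $\sum_jF_{ij}=Q_iD_i\preceq\rho(D_i)Q_i$. By the Cauchy–Schwarz inequality,
$$|y_i|^2_{Q_i}=\sum_jy_i^TF_{ij}\delta_{ij}\le\big(\rho(D_i)|y_i|_{Q_i}^2\big)^{1/2}\mathcal E_i^{1/2}.$$
Hence $|y_i|_{Q_i}^2\le\rho(D_i)\mathcal E_i$.

Define
$$\Phi(t)=\sum_{i\in K}\frac{|X_i(t)|^2_{Q_i}}{p_i\tau_i}+\sum_{\substack{(i,j)\in E\\ i,j\in K}}\ \sum_{r=1}^{h_{ij}}|X_j(t-r)|^2_{F_{ij}} .$$
Given $Z(t)$, the first sum has expected increment $\sum_i\big(2X_i(t)^TQ_iy_i+\tau_i|y_i|^2_{Q_i}\big)$. The increment of the second sum telescopes. Also,
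$$2X_i(t)^TF_{ij}\delta_{ij}=|X_j(t-h_{ij})|^2_{F_{ij}}-|X_i(t)|^2_{F_{ij}}-|\delta_{ij}|^2_{F_{ij}}.$$
The delayed terms cancel, and the terms $|X_i(t)|_F^2$ have a nonpositive sum by (4). Therefore
$$\mathbb E[\Phi(t+1)-\Phi(t)\mid Z(t)]\le-\sum_{i\in K}\big(1-\tau_i\rho(D_i)\big)\mathcal E_i\le-c\,\mathcal E(t). \tag{5}$$
For the root, replace $\Phi$ by its minimum over common translations of the history. Inequality (5) still holds, because translations commute with the update and leave $\mathcal E$ unchanged.

Next, with the quotient norm in the case of the root,
$$|Z(t+h)|^2\le C\sum_{r=t}^{t+h}\mathcal E(r). \tag{6}$$
Indeed, $|X(r+1)-X(r)|^2\le C\mathcal E(r)$ controls the variation in time over $[t,t+h]$. Then $\mathcal E(t+h)$ controls $X_j(t+h)-X_i(t+h)$ for all $i\in K$ and $j\in\mathcal N_i$. Finally, $K$ is connected, and a non-root component listens to an agent held at zero.

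With $\phi(t)=\mathbb E\Phi(t)$, inequalities (5) and (6) give
$$\phi(t+h+1)\le\phi(t+h)\le C\,\mathbb E|Z(t+h)|^2\le C'\big(\phi(t)-\phi(t+h+1)\big).$$
So $\phi$ and $\mathbb E|Z|^2$ decay geometrically, and the block is stable.

In the full system, $|X(t+1)-X(t)|$ is at most a constant times the quotient norm of $Z(t)$. Summing these increments shows that $X(t)$ converges geometrically in $L^2$ to an element of $\mathcal C$. ∎

**Remark 2.** The constant 1 in the step bound cannot be raised in Theorem 1. Take the scalar directed $n$-cycle with unit weights and uniform $p$ in (3). Then $\sum_i(X_i-\bar X)^2$, where $\bar X$ is the average state, has expected increment
$$\frac\tau n\Big(\tau\,\frac{n-1}{n}-1\Big)\sum_i(X_{i+1}-X_i)^2 .$$
For $\tau>1$ and large $n$ this is nonnegative, so mean-square convergence fails.

The entrywise step range of [1] can be too large even for two agents. For $d=9$ and $W_{12}=W_{21}=I+\mathbf 1\mathbf 1^T$, it allows every $\tau<1/4$. Yet each update multiplies a disagreement along $\mathbf 1$ by $1-10\tau$.

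### B. Necessity

In Lemmas 6–8, $G$ is strongly connected and has the following two properties.

- **(H1)** On every strongly connected cover, $\ker\tilde L$ is the consensus space.
- **(H2)** On every strongly connected cover and for every positive vector $p$, the matrix $[p]\tilde L$ has no eigenvalue with negative real part.

By Lemma 1, (H2) then holds on all covers.

For $z\in\mathbb C^E$, let $\mathcal W(z)$ have blocks $z_{ij}W_{ij}$ on the edges and zero blocks elsewhere. For $e=(i,j)$, let $\mathcal W_e$ have the single block $W_{ij}$ in position $(i,j)$. Define
$$P_s(z,\theta)=(D+s[\theta])^{-1}\mathcal W(z).$$
We first use layered covers to control products of these matrices.

**Lemma 6.** Fix $s$ with $\operatorname{Re}s>0$.

1. $L+2\mathcal W_e$ is invertible for every edge $e$.
2. $D+s[\theta]$ is invertible for every $\theta\ge0$.
3. Every finite product of matrices $P_s(z,\theta)$, with all $|z_e|=1$ and $\theta\ge0$, has spectral radius at most 1. Here $z$ and $\theta$ may vary between factors.

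*Proof.* Let $\sigma$ equal $-1$ on $e$ and $1$ elsewhere. A directed cycle through $e$ has sign $-1$, so $G^\sigma$ is strongly connected by Lemma 1. If $(L+2\mathcal W_e)x=0$, then $(x,-x)$ lies in the Laplacian kernel of $G^\sigma$. By (H1), $x=0$. This proves part 1.

Let $p$ in (H2) tend to the indicator of agent $i$. We find that $D_i$ has no eigenvalue with negative real part. This gives part 2 for $\theta>0$.

We next prove part 3 for $\theta>0$. Suppose
$$g(s)=P_s(z^k,\theta^k)\cdots P_s(z^1,\theta^1)$$
has spectral radius greater than 1. After a small perturbation, all entries of the $z^l$ are roots of unity.

The function $g$ is analytic in the open right half-plane and tends to zero at infinity. So at some point of that half-plane it has an eigenvalue $\mu$ of modulus 1. The function $\det(\mu I-g(\cdot))$ is not identically zero. By Hurwitz's theorem, a root of unity $\mu'$ close to $\mu$ is an eigenvalue of $g(s')$ for some $s'$ with $\operatorname{Re}s'>0$.

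Replace $z^1$ by $z^1/\mu'$, so that $g(s')$ has a nonzero fixed vector. We obtain nonzero vectors $x^l$, $l\in\mathbb Z_k$, with
$$(D_i+s'\theta_i^lI)x_i^l=\sum_{j\in\mathcal N_i}z^l_{ij}W_{ij}x_j^{l-1}. \tag{7}$$
Write $z_{ij}^l=\omega^{a^l_{ij}}$, where $\omega$ is a primitive $q$th root of unity. Form the cover on $V\times\mathbb Z_k\times\mathbb Z_q$ in which $(i,l,r)$ listens to $(j,l-1,r+a^l_{ij})$ for each $j\in\mathcal N_i$. Put
$$\tilde x_{(i,l,r)}=\omega^rx_i^l,\qquad p_{(i,l,r)}=1/\theta_i^l .$$
Then (7) says $[p]\tilde L\tilde x=-s'\tilde x$, contradicting (H2).

It remains to allow zero entries in $\theta$. For real $\varepsilon>0$ we have shown $\rho(P_\varepsilon(\sigma,\mathbf 1))\le1$. So the polynomial
$$w\mapsto\det\big(D+\varepsilon I-w\mathcal W(\sigma)\big)$$
has no zero in $|w|<1$. Its limit as $\varepsilon\to0$ is nonzero at $w=1$ by part 1. By Hurwitz's theorem, the limit has no zero in $|w|<1$. Taking $w=0$ shows that $D$ is invertible. Part 2 follows block by block, and part 3 follows by continuity. ∎

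Let $\mathcal M_s$ be the hull given by Lemma 4 for the matrices in part 3. By linearity in $z$, it contains $P_s(z,\theta)$ whenever all $|z_e|\le1$. In particular, it contains
$$P:=P_s(\mathbf 1,0)=I-D^{-1}L .$$

**Lemma 7.** The eigenvalue 1 of $P$ has algebraic and geometric multiplicity $d$.

*Proof.* The eigenspace is $\mathcal C$ by (H1). Let $m$ be the algebraic multiplicity. Fix an edge $e$ and put
$$f(u,v)=\det(uD+L+v\mathcal W_e)=\det D\cdot\det\big((1+u)I-P_s(z,0)\big),$$
where $z_e=1-v$ and the other entries of $z$ are 1. Since $\rho\le1$ on $\mathcal M_s$,
$$f(u,v)\ne0\quad\text{whenever }\operatorname{Re}u>0\text{ and }|1-v|\le1. \tag{8}$$

The polynomial $f(u,0)$ vanishes to order $m$ at zero. The polynomial $f(0,v)$ has degree at most $d$, since $v$ occurs in only $d$ rows. It is nonzero at $v=2$ by Lemma 6. So it vanishes at zero to some order $k\le d$.

By Weierstrass preparation and Puiseux's theorem, near the origin $f$ is a nonvanishing analytic factor times $\prod_{r=1}^k(v-v_r(u))$. No $v_r$ vanishes identically, by (8). Hence, for $\operatorname{Re}u>0$,
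$$v_r(u)=b_ru^{\alpha_r}(1+o(1)),\qquad b_r\ne0,\quad\alpha_r>0,\quad\sum_r\alpha_r=m .$$

Suppose some $\alpha_r>1$. As $\vartheta$ ranges over $(-\pi/2,\pi/2)$, the argument of $b_re^{\mathrm i\alpha_r\vartheta}$ sweeps an interval longer than $\pi$. So this number has positive real part for some $\vartheta$. For small $u$ of argument $\vartheta$ we then have $|1-v_r(u)|<1$, contradicting (8). Thus $m\le k\le d$. ∎

Restricting $\mathcal M_s$ to the consensus space now produces the candidate multipliers.

**Lemma 8.** The real algebra generated by $I$ and the weights contains matrices $R_i$ with the following properties, where $Y_{ij}=R_iW_{ij}$.

1. $\sum_{j\in\mathcal N_i}Y_{ij}=\sum_{k\in\mathcal O_i}Y_{ki}$ for every $i$.
2. All eigenvalues of every $R_i$ and every $Y_{ij}$ are real and positive.
3. Every finite product of the matrices $\exp(\mathrm itR_i)$ and $\exp(\mathrm itY_{ij})$, $t\ge0$, has spectral radius at most 1.

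*Proof.* By Lemma 7 and $\rho(P)\le1$, the powers of $(I+P)/2$ converge to a real projection $\Pi$ onto $\mathcal C$. It satisfies $\Pi P=\Pi$ and belongs to every $\mathcal M_s$. Define $R_i$ by
$$\Pi x=\mathbf 1\otimes\sum_iR_iD_ix_i .$$
The $R_i$ lie in the stated algebra, which is closed under inverses and limits.

Since $\sum_iR_iD_i=I$, the block row $R=[R_1\ \cdots\ R_n]$ has rank $d$. The identity $\Pi P=\Pi$ gives $RL=0$, which is part 1. It also gives
$$R(L+2\mathcal W_e)=2R\mathcal W_e .$$
The left side has rank $d$ by Lemma 6, and the right side has the single block $2Y_e$. So every $Y_e$ is invertible, and hence so is every $R_i$.

The matrix $\Pi P_s(z,\theta)\in\mathcal M_s$ preserves the complexified consensus space and acts on it as
$$\sum_{(i,j)\in E}R_iD_i(D_i+s\theta_iI)^{-1}z_{ij}W_{ij}. \tag{9}$$
Thus all products of the matrices (9), with $|z_e|\le1$ and $\theta\ge0$, have spectral radius at most 1. We use two choices.

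- Take $\theta=0$ and $z_e=\exp(w/m)$ with $\operatorname{Re}w\le0$, the other entries of $z$ being 1. Then (9) equals $I+wY_e/m+O(m^{-2})$.
- Take $z=\mathbf 1$ and $\theta_i=t/m$ with $t\ge0$, the other entries of $\theta$ being 0. Then (9) equals $I-stR_i/m+O(m^{-2})$.

Take $m$th powers and let $m\to\infty$. For fixed $s$, every finite product of the matrices $\exp(wY_e)$ and $\exp(-stR_i)$ has spectral radius at most 1. By continuity, this also holds when $\operatorname{Re}s=0$. The choice $s=-\mathrm i$ gives part 3.

Applied to single factors, the same bound shows that each eigenvalue $\lambda$ of $Y_e$ or $R_i$ satisfies $\operatorname{Re}(w\lambda)\le0$ whenever $\operatorname{Re}w\le0$. Thus $\lambda\ge0$, and invertibility gives part 2. ∎

We can now prove the main result.

**Theorem 2.** Let $G$ be strongly connected, with arbitrary real $d\times d$ weights. The following are equivalent.

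- **(a)** $G$ is balanceable.
- **(b)** On every strongly connected cover, (2) achieves exponential consensus for every update law with all $p_u>0$, all constant delays, and all step sizes with $\tau_u\rho(D_u)<1$.
- **(c)** For every strongly connected cover and every positive probability vector $p$ on it, there are arbitrarily small $\tau>0$ for which (3) achieves almost sure consensus.

If these conditions fail, there are a strongly connected cover, a positive probability vector and an initial state for which (3) reaches consensus with probability zero, for every sufficiently small $\tau$.

*Proof.* A balancing lifts to a strongly connected cover by $Q_u=Q_{\pi(u)}$. So (a) implies (b) by Theorem 1. Clearly (b) implies (c).

If (H1) fails, some strongly connected cover has a fixed state outside its consensus space. If (H2) fails, normalize $p$ and apply Lemma 3. In either case, (c) fails in the strong form stated at the end of the theorem. It remains to show that (H1) and (H2) imply (a).

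Choose a basis adapted to a maximal chain of real subspaces invariant under all weights. The weights are then block upper triangular, and each diagonal block forms an irreducible set. The matrices $R_i$ and $Y_{ij}$ have the same triangular form. All three parts of Lemma 8 pass to each diagonal block.

Fix one block and keep the same letters for it. Since $W_{ij}=R_i^{-1}Y_{ij}$, the set $\{R_i,Y_{ij}\}$ is irreducible. Lemma 5 gives $H\succ0$ such that
$$Q_i:=HR_i\qquad\text{and}\qquad Q_iW_{ij}=HY_{ij}$$
are symmetric.

For $M=R_i$ or $M=Y_{ij}$, the matrix $HM$ is congruent to $H^{1/2}MH^{-1/2}$, which is symmetric with positive eigenvalues. Hence $HM\succ0$. Multiplying part 1 of Lemma 8 by $H$ gives (4). So each diagonal block has a balancing. ∎

Thus the balanceable networks form the largest class of strongly connected networks that is closed under strongly connected covers and has almost sure consensus for all update probabilities and small steps.

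**Corollary 1.** Let $G$ be strongly connected with weights $W_{ij}\succ0$. Suppose $\{W_{ij}:j\in\mathcal N_i\}$ is irreducible for every $i$. Then the conditions of Theorem 2 are equivalent to the scalar balance condition (1).

*Proof.* By Remark 1, balanceability gives a balancing. Symmetry of $Q_iW_{ij}$ means that $Q_i$ commutes with $W_{ij}$. The eigenspaces of $Q_i$ are therefore invariant under an irreducible set, so $Q_i=q_iI$. Equality in (4) is then (1). The converse is in Example 2. ∎

**Remark 3.** Theorem 2 does not say that balanceability is necessary for one network with one update law. Stability of (3) modulo $\mathcal C$ is an open condition on the weights. So a scalar directed triangle with an extra edge of small negative weight still converges, although it is not balanceable. The theorem says that this convergence cannot hold on all strongly connected covers for all update probabilities.

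## V. Graphs on Which Positive Definiteness Suffices

We return to the model of [1], with uniform selection and without covers.

**Theorem 3.** Let $d\ge2$, and let $(V,E)$ have a spanning tree.

1. If every agent on a directed cycle has exactly one in-neighbor, then every choice of weights $W_{ij}\succ0$ is balanceable, and Theorem 1 applies.
2. Otherwise there are weights $W_{ij}\succ0$ and an initial state for which the disagreement under (3), with uniform $p$, grows exponentially almost surely for all small $\tau$.

*Proof.* In the first case, every component is a single agent or a cycle whose agents have no further in-neighbors. Take $Q_i=I$ for single agents and $Q_i=W_{ij}^{-1}$ on a cycle, where $\mathcal N_i=\{j\}$. Then (4) holds.

In the second case, take an agent on a cycle with at least two in-neighbors, and a shortest cycle in its component. Some agent of this shortest cycle listens to an agent outside it. Otherwise the cycle would be the whole component, and the extra in-neighbor would give a chord and hence a shorter cycle.

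Label the cycle $1,\dots,m$, so that $k$ listens to $k+1$ modulo $m$, and agent 1 also listens to an outside agent $v$. It suffices to treat $d=2$, since weights can be padded with $I_{d-2}$. With the matrices of Example 1 and $B'=JBJ$, set
$$W_{12}=\mu A,\qquad W_{1v}=\mu B,\qquad W_{k,k+1}=\mu I\ \ (1<k<m),\qquad W_{m1}=B'.$$
Give every other edge the weight $\varepsilon I$.

First let $\varepsilon=0$ and $\operatorname{Re}s>0$. Eliminating $x_1,\dots,x_{m-1}$ shows that $Lx=-sx$ has a nonzero solution supported on the cycle whenever
$$\det\Big(sI+B'-(1+s/\mu)^{2-m}B'\big(A+B+(s/\mu)I\big)^{-1}A\Big)=0 .$$
As $\mu\to\infty$, the left side converges locally uniformly to $\det\big(sI+B'(A+B)^{-1}B\big)$. The matrix
$$B'(A+B)^{-1}B=\frac15\begin{pmatrix}2&-15\\1&-5\end{pmatrix}$$
has negative trace, so the limit has a zero with positive real part.

By Hurwitz's theorem, $L$ has an eigenvalue with negative real part for large $\mu$. This persists for small $\varepsilon>0$, and Lemma 3 completes the proof. ∎

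## VI. Bipartite and Zero Consensus

In the signed model of [1], each weight is $\sigma_{ij}W_{ij}$ with $W_{ij}\succ0$ and $\sigma_{ij}=\pm1$. The corresponding update is (2) with $X_j$ replaced by $\sigma_{ij}X_j$. The network is *structurally balanced* if $\sigma_{ij}=\epsilon_i\epsilon_j$ for some signs $\epsilon_i$. We use the change of signs of [19] and the lifting of [20].

**Corollary 2.** Suppose the unsigned network is strongly connected and balanceable, and $\tau_i\rho(D_i)<1$ for all $i$. If the signed network is structurally balanced, then $X_i(t)\to\epsilon_iX_\infty$ for a random vector $X_\infty$. Otherwise $X_i(t)\to0$. In both cases the convergence is geometric, almost surely and in mean square.

*Proof.* In the first case, the states $\epsilon_iX_i$ obey the unsigned rule, so Theorem 1 applies.

In the second case, $G^\sigma$ is strongly connected by Lemma 1. The states $aX_i$ of its agents $(i,a)$ obey (2), with the two copies of each agent updating together. By Theorem 2(b), $X_i$ and $-X_i$ have the same limit, which must be zero. ∎

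## VII. Conclusion

Positive definite weights and a spanning tree do not guarantee vector consensus on directed networks. Balanceability and a spanning tree do, under random updates and constant delays, with an explicit local step bound. For strongly connected networks, balanceability is also necessary for a guarantee that extends to all strongly connected covers and all update probabilities.

We have not shown that (4) is necessary outside the root component. The step bound is shown to be sharp only for mean-square convergence. These two questions remain open here, as does the size of the smallest cover on which a non-balanceable network fails.

## References

[1] P. R. Rao and P. Vyavahare, "Asynchronous vector consensus over matrix-weighted networks," arXiv:2412.15681, 2024.

[2] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

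[3] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*, Springer, 2006.

[5] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.

[6] Q. V. Tran, M. H. Trinh, and H.-S. Ahn, "Discrete-time matrix-weighted consensus," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[7] N.-M. Le-Phan, M. H. Trinh, and P. D. Nguyen, "Randomized matrix weighted consensus," arXiv:2303.14733, 2023.

[8] M. H. Trinh, M. Ye, H.-S. Ahn, and B. D. O. Anderson, "Matrix-weighted consensus with leader-following topologies," *Proc. Asian Control Conf.*, 2017.

[9] C. Y. B. Allapanda, "Average consensus in matrix-weight-balanced digraphs," M.A.Sc. thesis, University of Victoria, 2019.

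[10] H. Su and S. Miao, "Consensus on directed matrix-weighted networks," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[11] T. Niu, B. Mao, H. Liao, X. Wu, and T. Huang, "Grounded Laplacians of directed signed matrix-weighted networks: Spectral properties and applications to non-trivial consensus," arXiv:2602.11822, 2026.

[12] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017, 2026.

[13] D. Angluin, "Local and global properties in networks of processors," *Proc. ACM STOC*, 1980.

[14] C. Dalfó, M. A. Fiol, S. Pavlíková, and J. Širáň, "Spectra and eigenspaces of arbitrary lifts of graphs," arXiv:1903.10776, 2019.

[15] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[16] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, 2000.

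[17] M. Drabkin and H. Schulz-Baldes, "Gaussian fluctuations of products of random matrices distributed close to the identity," arXiv:1502.07845, 2015.

[18] A. Avila, A. Eskin, and M. Viana, "Continuity of the Lyapunov exponents of random matrix products," preprint, 2023.

[19] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[20] J. M. Hendrickx, "A lifting approach to models of opinion dynamics with antagonisms," *Proc. IEEE CDC*, 2014.

## Appendix: Proof of Lemma 3

The last assertion follows from the first, applied to the maps induced by $-L_i$ on $\mathbb R^{nd}/\mathcal C$. Nonzero eigenvalues of $[p]L$ survive in this quotient.

For the first assertion, let $\bar M=\sum_ip_iM_i$. Take a maximal chain of subspaces invariant under all $M_i$. An eigenvalue of $\bar M$ with positive real part occurs on one of the successive quotients, and growth in that quotient implies growth of any lift. So we may assume that the $M_i$ act irreducibly on $\mathbb R^N$. We prove the claim for every $x_0\ne0$.

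Throughout, $\tau$ is small, so all update matrices are invertible. Constants do not depend on $\tau$ or on the initial state.

Let $a_0>0$ be the largest real part of an eigenvalue of $\bar M$. Split $\mathbb R^N=U\oplus U'$ into the spectral subspaces for real part $a_0$ and for the rest; $U'$ may be zero. Choose $0<b<a<a_0$ with $b$ larger than all real parts on $U'$. There is an inner product with $U\perp U'$ and
$$\langle u,\bar Mu\rangle\ge a|u|^2\ \text{ on }U,\qquad \langle u',\bar Mu'\rangle\le b|u'|^2\ \text{ on }U'.$$

Let $x^U$ be the component of $x$ in $U$, and put $w=|x^U|^2/|x|^2$. Write $\Delta$ for a one-step increment from $x$. Taylor expansion on the unit sphere gives
$$|\Delta w|+\big|\Delta\log|x|\big|\le C\tau, \tag{10}$$
$$\mathbb E\,\Delta w\ge2(a-b)w(1-w)\tau-C\tau^2, \tag{11}$$
$$\mathbb E\,\Delta\log|x|\ge\big(a-C(1-w)\big)\tau-C\tau^2, \tag{12}$$
$$\mathbb E\,\Delta|x|\le\big((b+Cw)\tau+C\tau^2\big)|x|. \tag{13}$$
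Fix $b'\in(b,a)$. By (13), we can fix $\delta\in(0,1/4)$ such that $\mathbb E\,\Delta|x|\le b'\tau|x|$ whenever $w<3\delta$. Let $\eta$ be the first time at which $w\ge3\delta$.

*Step 1: $w$ reaches $3\delta$ in time polynomial in $1/\tau$.* For each unit vector $x$, the vectors $M_{i_k}\cdots M_{i_1}x$ with $0\le k<N$ span $\mathbb R^N$, by irreducibility. By compactness, one of them has a $U$-component of norm at least $c$.

Substitute $\tau M_i=(I+\tau M_i)-I$ and expand. Some product of fewer than $N$ update matrices then sends $x$ to a vector $y$ with $|y^U|\ge c\tau^N|y|$. That product occurs with probability at least $(\min_ip_i)^N$.

Restart from $y$, scaled to unit length. The mean evolves by $I+\tau\bar M$. The choice of $\delta$ and (10) therefore give
$$c\tau^N(1+a\tau)^T\le|\mathbb Ex_T|\le\mathbb E|x_T|\le(1+b'\tau)^T+e^{C\tau T}\,\mathbb P(\eta\le T).$$
Take
$$T=\Big\lceil\frac{N+1}{(a-b')\tau}\log\frac1\tau\Big\rceil .$$
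For small $\tau$, the left side is at least twice $(1+b'\tau)^T$. Hence $\mathbb P(\eta\le T)\ge\tau^{C}$.

Thus, from every state, $\mathbb P(\eta\le T+N)\ge\tau^{C'}$. Repeating this trial gives a constant $q$ such that, from every state,
$$\mathbb P(\eta>T_1)\le\tau,\qquad T_1=\lceil\tau^{-q}\rceil .$$

*Step 2: a return below $\delta$ is exponentially unlikely.* On $\delta\le w<3\delta$, the variable $\Delta w/\tau$ is bounded and has mean at least $c$, by (10) and (11). For a small fixed $\beta>0$,
$$\mathbb E\,e^{-\beta\Delta w/\tau}\le1-c\beta+C\beta^2\le1 .$$
By optional stopping, a run started with $2\delta\le w<3\delta$ leaves $[\delta,3\delta)$ at the lower end with probability at most $e^{-\beta\delta/\tau}$.

Suppose $\eta\le T_1$ and $w_{T_1}<\delta$. By (10), such a run starts just after the last visit to $\{w\ge3\delta\}$ before $T_1$. A union bound over its starting time gives
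$$\mathbb P(w_{T_1}<\delta)\le\tau+T_1e^{-\beta\delta/\tau}\le2\tau .$$
This bound is uniform in the initial state. By the Markov property, $\mathbb P(w_t<\delta)\le2\tau$ for all $t\ge T_1$.

*Step 3: growth.* Let $\Psi=\log|x|+\Lambda w$. By (11) and (12), a large fixed $\Lambda$ gives $\mathbb E\,\Delta\Psi\ge a\tau/2$ whenever $w\ge\delta$. Everywhere, $|\Delta\Psi|\le C\tau$. Step 2 then yields
$$\mathbb E[\Psi(x_{t+1})-\Psi(x_t)]\ge a\tau/4\qquad\text{for all } t\ge T_1 .$$
Hence there is $T_2=T_2(\tau)$ with $\mathbb E[\Psi(x_{T_2})-\Psi(x_0)]\ge1$ for every $x_0\ne0$.

The increments of $\Psi$ over successive blocks of length $T_2$ are bounded and have conditional mean at least 1. The strong law for bounded martingale differences gives $\liminf_t\Psi(x_t)/t\ge1/T_2$ almost surely. Since $\Psi-\log|x|$ is bounded, the lemma follows. ∎
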